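# A SHORT PROOF OF THIEU'S LINEAR FORMULATION OF A NONCONVEX OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Consider minimizing $c^Tz$ over a polyhedral convex set under the constraints $z_i=x_iy_i$ and $\alpha\le d^Ty\le\beta$, where $\alpha\le\beta$ and $x$, $y$ range over nonempty compact rectangles in the positive and the nonnegative orthant respectively. Tran Vu Thieu proved that this problem is equivalent to an explicit linear program in $z$ alone. We give a short, self-contained proof. For fixed $z$ the possible factors $y$ form a rectangle, and Thieu's inequalities say exactly that the range of $d^Ty$ on it meets $[\alpha,\beta]$. The same computation gives his rule for finding a violated constraint.*

**Key words.** Bilinear constraints, linear programming, projection, relaxation algorithm.

## 1. INTRODUCTION

This note deals with the problem

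$$
\begin{aligned}
(P)\quad &\text{Minimize } c^Tz\ \text{ subject to } z\in S \text{ and}\\
&z_i=x_iy_i\ \ (i=1,\dots,n),\quad x\in X,\quad y\in Y,\quad \alpha\le d^Ty\le\beta .
\end{aligned}
\tag{1}
$$

Here $S\subset\mathbb R^n$ is a polyhedral convex set, $c,d\in\mathbb R^n$, $X=\{x: a\le x\le A\}$ and $Y=\{y: b\le y\le B\}$. Vectors are compared componentwise, and throughout

$$0<a\le A,\qquad 0\le b\le B,\qquad \alpha\le\beta. \tag{2}$$

The components of $d$ may have any sign, and those of $b$ may vanish.

Problem (P) is a jointly constrained bilinear program in the sense of [1]. As reported in [5], Binh and Tu [2] reduced the case $d=(1,\dots,1)^T$ to two linear programs. Thieu [5, Theorem 1] then showed, for general $d$, that (P) is equivalent to a single explicit linear program in $z$. His proof, the only one of the general statement that we know, treats the two implications separately. One is a term-by-term estimate. For the other he introduces four index sets, builds two factorizations of $z$ in eight cases, interpolates between them as in a preliminary lemma, and reconstructs $x$.

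We instead describe all the possible factors $y$ of a given $z$ at once. Both implications then follow from computing the endpoints of one interval, and no lemma or construction of particular factorizations is needed. The same computation proves [5, Theorem 2], which has a separate proof there.

The ingredients are familiar. Replacing $z_i=x_iy_i$ by $a_iy_i\le z_i\le A_iy_i$ is the classical device for linear programs with variable coefficients [3, Chapter 22]. It also appears in [5], at the end of the main proof and, for $b>0$, in the closing Remark. Deciding solvability by intersecting two intervals is the idea behind the usual proof of the Oettli–Prager theorem [4]. Our contribution is only to notice that these two ideas, together with the expansion of a sum of maxima, prove the whole theorem. No result from these sources is assumed.

Section 2 contains the theorem and its proof. Section 3, which that proof does not use, draws the consequences for Thieu's algorithm.

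## 2. THE EQUIVALENT LINEAR PROGRAM

We keep the notation of [5]:

$$I^+=\{i:d_i\ge0\},\qquad I^-=\{i:d_i<0\},\qquad Z=\{z: a_ib_i\le z_i\le A_iB_i,\ i=1,\dots,n\}.$$

Let $\mathcal C$ be the family of all subsets of $\{i:d_i\ne0\}$, including the empty set. For $I\subset\{1,\dots,n\}$ define the following affine functions of $z$:

$$g(I)=\sum_{i\in I^+\cap I}\frac{d_iz_i}{A_i}+\sum_{i\in I^-\cap I}\frac{d_iz_i}{a_i}+\sum_{i\in I^+\setminus I}d_ib_i+\sum_{i\in I^-\setminus I}d_iB_i,$$

$$h(I)=\sum_{i\in I^+\cap I}\frac{d_iz_i}{a_i}+\sum_{i\in I^-\cap I}\frac{d_iz_i}{A_i}+\sum_{i\in I^+\setminus I}d_iB_i+\sum_{i\in I^-\setminus I}d_ib_i.$$

**Theorem 1** (Thieu [5]). *Under (2), Problem (P) is equivalent to the linear program*

$$(L)\quad \text{Minimize } c^Tz\ \text{ subject to } z\in S\cap Z,\ \ g(I)\le\beta,\ \ h(I)\ge\alpha\ \text{ for all } I\in\mathcal C.$$

*Precisely, $z$ is feasible for (L) if and only if $(x,y,z)$ is feasible for (P) for some $x,y$.*

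**Proof.** Both problems force $z\in S\cap Z$, so fix such a $z$. In particular $z\ge0$.

For $y_i\ge0$, the products $x_iy_i$ with $a_i\le x_i\le A_i$ fill the interval $[a_iy_i,A_iy_i]$, which contains $z_i$ exactly when $z_i/A_i\le y_i\le z_i/a_i$. Hence the vectors $y\in Y$ for which some $x\in X$ gives $z_i=x_iy_i$ for all $i$ form the rectangle

$$R=\{y: l\le y\le u\},\qquad l_i=\max\{z_i/A_i,\ b_i\},\qquad u_i=\min\{z_i/a_i,\ B_i\}.$$

It is nonempty, because $z_i/A_i\le z_i/a_i$ and $b_i\le B_i$, while $z\in Z$ gives $z_i/A_i\le B_i$ and $b_i\le z_i/a_i$. So $d^Ty$ maps $R$ onto an interval $[\mu,\nu]$. Thus $z$ extends to a feasible point of (P) if and only if $[\mu,\nu]$ meets $[\alpha,\beta]$, that is,

$$\mu\le\beta\quad\text{and}\quad\nu\ge\alpha. \tag{3}$$

The minimum $\mu$ is attained at $y_i=l_i$ on $I^+$ and $y_i=u_i$ on $I^-$, and the maximum $\nu$ at the opposite vertex. Therefore

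$$\mu=\sum_{i\in I^+}\max\Big\{\frac{d_iz_i}{A_i},\,d_ib_i\Big\}+\sum_{i\in I^-}\max\Big\{\frac{d_iz_i}{a_i},\,d_iB_i\Big\}=\max_{I\in\mathcal C}g(I), \tag{4}$$

$$\nu=\sum_{i\in I^+}\min\Big\{\frac{d_iz_i}{a_i},\,d_iB_i\Big\}+\sum_{i\in I^-}\min\Big\{\frac{d_iz_i}{A_i},\,d_ib_i\Big\}=\min_{I\in\mathcal C}h(I). \tag{5}$$

The last equalities hold because $g(I)$ and $h(I)$ are the sums obtained by choosing the first entry of the $i$-th pair for $i\in I$ and the second for $i\notin I$. When $d_i=0$ both entries vanish, so it suffices to take $I\in\mathcal C$. By (4) and (5), condition (3) is exactly the remaining system of constraints of (L). □

## 3. CONSEQUENCES FOR THE RELAXATION ALGORITHM

For $z\in Z$ put

$$K=\{i:d_i>0,\ z_i/A_i\ge b_i\}\cup\{i:d_i<0,\ z_i/a_i\le B_i\},$$

$$M=\{i:d_i>0,\ z_i/a_i\le B_i\}\cup\{i:d_i<0,\ z_i/A_i\ge b_i\}.$$

**Theorem 2** (Thieu [5]). *Under (2), for every $z\in Z$ we have $g(K)=\max_{I\in\mathcal C}g(I)$ and $h(M)=\min_{I\in\mathcal C}h(I)$.*

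**Proof.** Formulas (4) and (5) use only $z\in Z$. The set $K$ consists of the indices with $d_i\neq0$ at which the first entry attains the maximum in (4). Likewise $M$ consists of those at which it attains the minimum in (5). □

The algorithm of [5] minimizes $c^Tz$ over the compact set $S\cap Z$ under the constraints of (L) collected so far, initially none. If this program is infeasible, so is (P). If its solution satisfies $g(K)\le\beta$ and $h(M)\ge\alpha$, that solution is optimal for (L) by Theorem 2. Otherwise the more violated of these two constraints is added and the step is repeated. No constraint can be added twice, so the process is finite.

The factors of a feasible $z$ can be read off from $R$. Let $y^-$ and $y^+$ be the vertices at which $\mu$ and $\nu$ were attained above; they are the vectors $y^1,y^2$ of [5]. Set

$$y=y^-+\theta\,(y^+-y^-),\qquad \theta=\frac{\max\{\alpha,\mu\}-\mu}{\nu-\mu}\quad(\theta=0\text{ if }\mu=\nu).$$

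By (3), $0\le\theta\le1$, so $y\in R$, and $d^Ty=\max\{\alpha,\mu\}\in[\alpha,\beta]$. Take $x_i=z_i/y_i$ if $y_i>0$. If $y_i=0$, then $z_i=0$, and we take $x_i=a_i$.

**Remark.** The standing assumption (2) of [5] reads $g(\emptyset)\le\beta$ and $h(\emptyset)\ge\alpha$. These inequalities are among the constraints of (L), so we did not need to assume them. When they are assumed, the empty set may be dropped from $\mathcal C$.

The condition $\alpha\le\beta$ is tacit in [5] and cannot be omitted. For $n=1$, $a=b=d=\beta=1$, $A=B=\alpha=2$ and $S=\mathbb R$, the point $z=2$ is feasible for (L), whereas (P) is infeasible.

We end with the example of [5], in which $n=3$, $a_i=1$, $b_i=0$, $A_i=B_i=2$, $d=(1,-2,0)$ and $[\alpha,\beta]=[-2,1]$. The first iterate found there is $z=(0,4,0)$. For this point $R=\{(0,2,0)\}$ and $\mu=\nu=-4<\alpha$, so the constraint $h(\{1,2\})=z_1-z_2\ge-2$ is added. The second iterate is $z=(1,3,0)$, for which

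$$R=[\tfrac12,1]\times[\tfrac32,2]\times\{0\},\qquad [\mu,\nu]=[-\tfrac72,-2].$$

This interval meets $[-2,1]$, so the algorithm stops. We get $\theta=1$, $y=(1,\tfrac32,0)$ and $x=(1,2,1)$, in agreement with [5].
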